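# Covert Learning without Hardness Assumptions: Turning a Stateful Defense into a Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Query access lets an attacker copy models that appear hard to learn from natural data. Stateful defenses try to remove this advantage by inspecting the stream of queries. Covert learning algorithms evade them, but the known ones either assume that a cryptographic problem is hard or hide part of the interaction from the defense. This work shows that covert learning is possible with neither. For every efficient stateful defense, we give an attack that finds all Fourier coefficients of degree at most $k$ and magnitude at least $\tau$ in time $\mathrm{poly}(n,\tau^{-k},1/\epsilon)$. Its detection rate is within $\epsilon$ of the false positive rate. The reason is that any defense that detects our queries can be converted into an algorithm that learns from natural queries alone. In particular, $k$-juntas can be extracted covertly in time $2^{O(k^2)}\mathrm{poly}(n)$, unconditionally. We also remove the degree restriction of earlier single-server algorithms, in polynomial time under a planted XOR assumption and in subexponential time without any assumption.

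## 1 Introduction

Chosen queries can make learning much easier. A function of $k$ out of $n$ bits can be learned from queries in time $\mathrm{poly}(n,2^k)$, while the algorithms we know for random examples take time $n^{\Omega(k)}$ (Valiant, 2015). A model owner would like to keep this difference on their side. Stateful defenses attempt this by recording a client's queries and flagging streams that look unnatural (Juuti et al., 2019; Zhang et al., 2021).

Hooda et al. (2023) study such defenses through their detection and false positive rates. They observe that an attacker who adds more noise to each probe is detected less often, but also obtains a weaker signal. Their analysis concerns similarity detectors and adversarial examples. For model extraction, *covert learning* defeats all efficient detectors (Canetti & Karchmer, 2021; Karchmer, 2023), provided that learning parity with noise (LPN) is hard. To our knowledge, it has remained open whether an attacker can provably keep the benefit of queries, with no hardness assumption, when the defense sees every query.

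This work answers that question affirmatively. Our probes have a noise level, like those that Hooda et al. study, and we set it equal to the noise level of the signal we want to learn. At this setting, detecting the probes is as hard as learning the model from natural data, because the two problems are transposes of each other. So either the probes pass, or the defense supplies a learner that needs no probes. We prove the resulting bound on the detection rate, and then apply it to juntas, decision trees and noisy parities.

## 2 Background

### 2.1 Model Extraction

We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$ and write $\chi_S(x)=(-1)^{S\cdot x}$. A *model* is a function $f:\mathbb F_2^n\to[-1,1]$. A query $x$ returns an independent label in $\{\pm1\}$ with mean $f(x)$, so deterministic classifiers are included. *Natural* queries are independent and uniform unless stated otherwise.

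The Fourier coefficients $\hat f(S)=\mathbb E[f\chi_S]$ satisfy $\sum_S\hat f(S)^2\le1$. Throughout, $1\le k\le n$, $\tau\in(0,1]$ and $\epsilon\in(0,1)$. An attack *succeeds* if it outputs a list containing

$$\mathcal H_{k,\tau}(f)=\{S:\ |S|\le k,\ |\hat f(S)|\ge\tau\}.$$

Finding this set is the main step of many query learners (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). We count a biased coin flip as one step.

### 2.2 Stateful Defenses

A *defense* is any randomized algorithm $D$ that reads a stream of $Q$ queries and outputs 1 to flag it. Its false positive rate $\alpha^{fp}$ is the probability of flagging $Q$ natural queries. Its detection rate $\alpha^{det}$ is the probability of flagging the attack. Our attacks are non-adaptive, so a defense that reads the responses is equivalent to one with the model built in.

These are the observational defenses of Karchmer (2023). We do not treat servers that alter their responses, which are studied in a recent preprint (arXiv:2612.45912).

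**Covert Learning.** The closest work is that of Canetti & Karchmer (2021), which has a precursor in Ishai et al. (2019). Assuming low-noise LPN, they covertly learn parities with low noise. Assuming subexponential LPN, they find heavy coefficients of degree $O(\log n)$ and learn decision trees. Karchmer (2023) derives limits on defenses from this and extends it to juntas under certain product distributions.

Earlier assumption-free results change the setting. Holmgren & Jawale (2023) divide the queries among servers that do not all collude. Anand et al. (2025) use quantum resources or an additional private oracle.

**Borrowed Tools.** Our probes combine the noisy masks of Canetti and Karchmer with the query tuples of Holmgren and Jawale. Transposed parity instances appear in LPN-based encryption (Alekhnovich, 2003; Yu & Zhang, 2016). The filter in Lemma 3.4 is adapted from Feldman et al. (2009), and search-to-decision reductions for parities go back to Blum et al. (1993). Turning a detector against the problem it protects resembles the discrete logarithm argument in Razborov & Rudich (1997). Our contribution is the reduction from detecting the attack to learning an arbitrary model, and the unconditional attack that follows.

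## 3 Trade-offs between Detection and Learning

We begin with a toy model in which the defense only compares pairs of queries. It introduces our probes and quantifies the signal they carry. We then allow the defense to be an arbitrary algorithm.

### 3.1 Toy Model

**Similarity Detector.** The defense fixes a relation on pairs, such as closeness in some feature space. It flags the stream if two queries match.

**Attack Query Distribution.** Fix a pool size $N$, an odd integer $t\le N$ and a correlation $\rho\in(0,1]$. An *episode* consists of $N+1$ queries, drawn as follows.

1. Draw $x_1,\dots,x_N$ uniformly, and draw a uniform subset $I\subseteq[N]$ of size $t$.
2. Draw $e\in\mathbb F_2^n$ with independent coordinates satisfying $\mathbb E(-1)^{e_i}=\rho$.
3. Set $x_0=e+\sum_{h\in I}x_h$.

The attacker keeps $I$ and $e$ private. Let $\mathcal P$ be the law of $(x_0,\dots,x_N)$, and let $\mathcal U$ be the law of $N+1$ natural queries.

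To *raise an episode to level $j$*, add independent uniform bits to the first $j$ coordinates of $x_0$, and add the same bits to $e$. As an operation on queries, this preserves $\mathcal U$. Put

$$\theta=\tau^{t+1}\rho^k,\qquad M=\left\lceil 32\,\theta^{-2}\ln(2^{n+3}/\epsilon)\right\rceil,\qquad L=nM. \tag{1}$$

The *planted stream* consists of $L$ independent episodes, $M$ at each level $1,\dots,n$. It is padded with natural queries to a chosen length $Q\ge L(N+1)$. Its law does not depend on $f$.

**Theorem 3.1.** *For every model, an attacker who sends the planted stream can succeed with probability at least $1-\epsilon/2$, using $\mathrm{poly}(n,N,M)$ steps to process the labels. If $t\ge3$, a similarity detector matches each pair of queries with the same probability as a natural pair.*

*Proof.* In one episode, let $Y$ be the product of the labels of $x_0$ and of the $x_h$ with $h\in I$. Expanding $f(x_0)$ in characters gives

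$$\mathbb E[Y\mid I,e]=\sum_S\hat f(S)\chi_S(e)\prod_{h\in I}\mathbb E[f(x_h)\chi_S(x_h)]=\sum_S\hat f(S)^{t+1}\chi_S(e).$$

At level $j$, the first $j$ coordinates of $e$ are uniform. Hence, for $A\subseteq[j]$,

$$W_j(A):=\mathbb E[Y\chi_A(e)]=\sum_{S:\,S\cap[j]=A}\hat f(S)^{t+1}\rho^{|S\setminus[j]|}. \tag{2}$$

Since $t+1$ is even, every term is nonnegative and $\sum_AW_j(A)\le1$. Moreover, $W_j(S\cap[j])\ge\theta$ for every $S\in\mathcal H_{k,\tau}(f)$.

Let $\widehat W_j(A)$ be the empirical mean of $Y\chi_A(e)$ over the episodes at level $j$. There are fewer than $2^{n+1}$ pairs $(j,A)$. By Hoeffding's inequality, all these estimates are accurate to $\theta/4$, except with probability at most $2^{n+2}e^{-M\theta^2/32}\le\epsilon/2$.

Start with the list $\{\emptyset\}$. At step $j$, replace each member $A$ by $A$ and $A\cup\{j\}$, and keep the sets with $\widehat W_j\ge\theta/2$. Abort if more than $4/\theta$ remain. When the estimates are accurate, every kept set has $W_j\ge\theta/4$, so there is no abort. Every prefix of a member of $\mathcal H_{k,\tau}(f)$ is kept, so the attack succeeds.

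For the second claim, only pairs $(x_0,x_h)$ within one episode need checking. The set $I$ contains an index other than $h$, so $x_0$ is uniform and independent of $x_h$. ∎

> **Takeaway.** With $t=1$, a probe is a noisy copy of another query. With $t\ge3$, no pair of queries is suspicious. Adding noise or enlarging $t$ weakens the signal to $\tau^{t+1}\rho^k$, which does not depend on the dimension.

### 3.2 General Analysis

A general defense may search for the hidden set $I$, and we cannot rule out that it has a fast way to do so. We therefore let the attack run the defense offline, on streams of its own making and without contacting the model. Section 4.1 removes the need for this access.

**Theorem 3.2.** *There are a number $Q=\mathrm{poly}(n,\tau^{-k},1/\epsilon)$ and an explicit non-adaptive attack with $Q$ queries such that the following holds. Given offline access to any defenses $D_1,\dots,D_J$, the attack succeeds on every model with probability at least $1-\epsilon$, and each of these defenses has*

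$$|\alpha^{det}-\alpha^{fp}|\le\epsilon. \tag{3}$$

*The attack takes $\mathrm{poly}(n,\tau^{-k},1/\epsilon,J)$ steps, counting each offline run as one step.*

The proof has two lemmas. The *gap* of a defense is its probability of flagging the planted stream minus $\alpha^{fp}$. The gap of a test $B$ on single episodes is $\mathbb P[B(\mathcal P)=1]-\mathbb P[B(\mathcal U)=1]$.

**Lemma 3.3.** *A defense with gap $\Delta$ yields a test with gap $\Delta/L$. The test runs the defense once and takes $\mathrm{poly}(n,Q)$ further steps.*

*Proof.* Choose $\ell\in[L]$ uniformly. Generate the first $\ell-1$ episodes as in the planted stream. Put the input episode in position $\ell$, raised to the level of that position. Fill the remainder with uniform vectors and run the defense.

Let $a_\ell$ be the flagging probability when exactly the first $\ell$ episodes are planted. The gap of the test is $\frac1L\sum_{\ell=1}^L(a_\ell-a_{\ell-1})=\Delta/L$. ∎

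The second lemma is where the noise of the probes must match the threshold.

**Lemma 3.4.** *Let $\rho=\tau$, $k\le t\le k+1$ and $N=n+t$. Suppose that the gap of a test $B$ has absolute value at least $\delta$. Then an attack using only natural queries succeeds on every model with probability at least $1-\epsilon/2$. It uses $\mathrm{poly}(n,1/\delta,\log(1/\epsilon))$ queries, steps and runs of $B$, and the number of queries does not depend on $B$.*

*Proof.* Put $\eta=\delta/(16n)$ and $m=\lceil\log_2(2/\eta^2)\rceil$. We describe one round of the attack, and show that it outputs any fixed $S\in\mathcal H_{k,\tau}(f)$ with probability at least $\eta^2/16$.

**Step 1: Isolate one coefficient.** Draw $G\in\mathbb F_2^{m\times n}$ and $b\in\mathbb F_2^m$ uniformly, once for the round. Given a natural query $x$ with label $y$, draw a fresh uniform $p\in\mathbb F_2^m$ and form the example

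$$\big(x+G^\top p,\ \ y\,(-1)^{b\cdot p}\big).$$

Its point $z=x+G^\top p$ is uniform and independent of $p$. The conditional mean of its label is therefore

$$g(z)=\mathbb E_p\big[f(z+G^\top p)(-1)^{b\cdot p}\big]=\sum_{S':\,GS'=b}\hat f(S')\chi_{S'}(z).$$

The event $GS=b$ has probability $2^{-m}$. Conditioned on it, each $S'\ne S$ satisfies $GS'=b$ with probability $2^{-m}$. By Parseval's identity, the conditional expectation of $\|g-\hat f(S)\chi_S\|_2^2$ is at most $2^{-m}\le\eta^2/2$. Markov's inequality now shows that

$$\|g-\hat f(S)\chi_S\|_2\le\eta \tag{4}$$

holds with probability at least $2^{-m-1}\ge\eta^2/8$. Assume (4) from now on.

**Step 2: Match the noise and the degree.** The round tries every $r\in\{0,\dots,k\}$ and every $\lambda$ in a grid of $O(1/\eta)$ points of $[-1,1]$ with spacing at most $\eta$. Since $|\tau/\hat f(S)|\le1$, one choice has $r=|S|$ and $|\lambda-\tau/\hat f(S)|\le\eta$. We analyze that choice.

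Multiply each label by an independent sign with mean $\lambda$. By (4),

$$\|\lambda g-\tau\chi_S\|_1\le|\lambda|\eta+|\lambda\hat f(S)-\tau|\le2\eta. \tag{5}$$

Next, append $t$ uniform bits to each point, and multiply its label by the character of the first $t-r$ of them. Let $S^+\subseteq[N]$ consist of $S$ and these new coordinates, so that $|S^+|=t$.

Call an example *ideal* if it has the form $(z,\xi\chi_{S^+}(z))$, where $z\in\mathbb F_2^N$ is uniform and $\xi$ is an independent sign with mean $\tau$. For examples with uniform points, total variation distance is half the $L_1$ distance between the conditional label means. By (5), each of our examples is within distance $\eta$ of an ideal one.

**Step 3: Transpose.** For $i\in[n]$, define the following trial.

1. Take $n$ fresh examples from Step 2. In each, replace coordinate $i$ by a new uniform bit and leave the label unchanged.
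2. Apply one uniformly random permutation $\pi$ of the $N$ coordinates to all the examples.
3. For $h\in[N]$, let $x_h\in\mathbb F_2^n$ list the $h$-th coordinates of the $n$ examples. Let $x_0$ list their labels, writing $+1$ as 0 and $-1$ as 1.
4. Run $B(x_0,\dots,x_N)$.

Suppose first that the examples are ideal. If $i\notin S$, the replacement does not change their law. Given $\pi$, the vectors $x_1,\dots,x_N$ are then independent and uniform, and

$$x_0=e+\sum_{h\in\pi(S^+)}x_h,$$

where $e$ records the signs $\xi$. The set $\pi(S^+)$ is a uniform $t$-subset and $\rho=\tau$, so the input of $B$ has law exactly $\mathcal P$.

If $i\in S$, each label depends on a uniform bit that has been discarded. The labels are then uniform and independent of the points, so the input has law exactly $\mathcal U$.

Using our examples in place of ideal ones changes the acceptance probability by at most $n\eta=\delta/16$.

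**Step 4: Read off the set.** Estimate the acceptance probability $q_i$ of each trial, and estimate $q_0=\mathbb P[B(\mathcal U)=1]$ by simulation. With $O(\delta^{-2}\log(2n))$ repetitions each, all $n+1$ estimates are accurate to $\delta/16$ with probability at least $1/2$. In that case,

$$|\hat q_i-\hat q_0|\le\tfrac{3\delta}{16}\quad(i\in S),\qquad|\hat q_i-\hat q_0|\ge\tfrac{13\delta}{16}\quad(i\notin S).$$

The round adds $\{i\in[n]:|\hat q_i-\hat q_0|\le\delta/2\}$ to its list, and this set equals $S$.

Thus one round finds $S$ with probability at least $\eta^2/16$. Run $\lceil16\eta^{-2}\ln(2^{n+1}/\epsilon)\rceil$ independent rounds. A union bound over the at most $2^n$ members of $\mathcal H_{k,\tau}(f)$ bounds the failure probability by $\epsilon/2$. All repetition counts are polynomial and independent of $B$. ∎

*Proof of Theorem 3.2.* Let $t$ be the odd member of $\{k,k+1\}$, and set $N=n+t$ and $\rho=\tau$. Then $\theta\ge\tau^{2k+2}$, so $L=\mathrm{poly}(n,\tau^{-k},1/\epsilon)$.

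Put $\delta=\epsilon/(4L)$. Let $Q$ be the larger of $L(N+1)$ and the number of queries in Lemma 3.4. This is not circular, since $\delta$ depends on the number of episodes and not on the padding.

The attack first estimates the gap $\Delta_i$ of each $D_i$ offline. With $O(\epsilon^{-2}\log(2J/\epsilon))$ runs per defense, all estimates are accurate to $\epsilon/4$, except with probability $\epsilon/4$. It then takes one of two branches, using fresh randomness.

- **Planted branch.** If every $|\hat\Delta_i|\le\epsilon/2$, it sends the planted stream and applies Theorem 3.1.
- **Passive branch.** Otherwise, it picks $i$ with $|\hat\Delta_i|>\epsilon/2$ and builds the test of Lemma 3.3 from $D_i$. It sends $Q$ natural queries and applies Lemma 3.4.

If the estimates are accurate, the passive branch has $|\Delta_i|\ge\epsilon/4$, so its test has absolute gap at least $\delta$. The total failure probability is thus at most $\epsilon/4+\epsilon/2$.

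The passive branch is flagged with probability exactly $\alpha^{fp}$. Hence, for $D_i$,

$$|\alpha^{det}-\alpha^{fp}|=\mathbb P[\text{planted branch}]\cdot|\Delta_i|.$$

If $|\Delta_i|\le3\epsilon/4$, this is at most $\epsilon$. Otherwise the planted branch requires an inaccurate estimate, which has probability at most $\epsilon/4$. ∎

> **Takeaway.** No efficient defense can hold its detection rate noticeably above its false positive rate against every attack of cost $\mathrm{poly}(n,\tau^{-k})$. A defense that catches the planted stream gives the attacker a way to learn from natural queries.

## 4 Implications

We now use the analysis of Section 3 to answer three questions.

**Q1. Does the attacker need a copy of the defense?**

**Q2. Which models can be extracted?**

**Q3. Can the bound on the degree be removed?**

### 4.1 Q1. Access to the Defense

In Lemma 3.4, the test need not come from the deployed defense, and it need not have been designed for the target model. Any test with a gap will do.

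**Corollary 4.1.** *The following hold without offline access to the defense.*

*(a) For each constant $a$, one uniform attack running in time $\mathrm{poly}(n,\tau^{-k},1/\epsilon)$ has the guarantees of Theorem 3.2 against every program running in time $(nQ)^a$, for all sufficiently large $n$.*

*(b) For each $C$, one randomized circuit of size $C\cdot\mathrm{poly}(n,\tau^{-k},1/\epsilon)$ has these guarantees against all defenses of circuit size at most $C$. Such defenses may contain the model and secret keys.*

*(c) Let $k$ and $\tau$ depend on $n$, with $\tau^{-k}\le\mathrm{poly}(n)$. There are a polynomial-size attack family and an infinite set of dimensions on which it succeeds with probability at least $2/3$ and $|\alpha^{det}-\alpha^{fp}|=n^{-\omega(1)}$ for every polynomial-size defense.*

*Proof.* For (a), apply Theorem 3.2 to the first $n$ programs, each stopped after $(nQ)^a$ steps.

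For (b), if some circuit of size at most $C$ has absolute gap above $\epsilon$, hard-wire it and take the passive branch. Otherwise take the planted branch.

For (c), fix $\epsilon=1/3$. Suppose that, for some $c$, a polynomial-size family of tests has absolute gap at least $n^{-c}$ for infinitely many $n$. Then Lemma 3.4 gives an attack with natural queries in those dimensions. Otherwise every such family has gap $n^{-\omega(1)}$. By Lemma 3.3, so does every polynomial-size defense on the unpadded planted stream, and Theorem 3.1 applies. ∎

### 4.2 Q2. Extractable Models

**Corollary 4.2.** *In the setting of Theorem 3.2 with one defense, each of the following tasks on a classifier $f$ with values in $\{\pm1\}$ can be carried out subject to (3).*

*(a) **Juntas.** Let natural queries follow a known product distribution with bit probabilities in $[\gamma,1-\gamma]$. If $f$ depends on at most $k$ bits, it can be recovered exactly, with probability $1-\epsilon$, in time $\mathrm{poly}(n,\gamma^{-k^2},1/\epsilon)$.*

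*(b) **Decision trees.** If $f$ is a tree with $s$ leaves, it can be learned to error $\epsilon$, with probability $1-\epsilon$, in time $\mathrm{poly}(n)\,(2s/\epsilon)^{O(\log(2s/\epsilon))}$.*

*(c) **Noisy parities.** If $f$ differs from a parity $\chi_S$ of any degree on at most a fraction $\nu\le1/4$ of inputs, a list containing $S$ can be found, with probability $3/4-\epsilon$, in time $\mathrm{poly}(n,e^{\nu^2n},1/\epsilon)$.*

The proof is in Appendix A.1. For constant $\gamma$ and $\epsilon$, these times are polynomial when $k=O(\sqrt{\log n})$, $s=2^{O(\sqrt{\log n})}$ and $\nu=O(\sqrt{(\log n)/n})$, respectively. Theorem 3.2 itself is polynomial for degree $O(\log n)$ and constant $\tau$. We know of no polynomial-time learner from random examples that covers any of these ranges.

### 4.3 Q3. Coefficients of Every Degree

Setting $\rho=1$ removes $k$ from (1). Lemma 3.4 then no longer applies for $\tau<1$, so the probes must be hidden in another way. One option is a large pool. The other is a form of the planted XOR assumption (Agrawal et al., 2024; Christ & Gunn, 2024), which we do not know to follow from LPN.

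**Planted XOR Assumption.** *For every $c$ there is an odd $t$ such that, for all large $N$ and all $n\le\sqrt N$, tests of circuit size $N^c$ have absolute gap at most $N^{-c}$ when $\rho=1$.*

**Theorem 4.3.** *Let $\tau\le1/2$. A list containing every $S$ with $|\hat f(S)|\ge\tau$ can be found with probability $1-\epsilon$, subject to (3), in either of the following ways.*

*(a) Unconditionally, against all defenses regardless of their running time, in time $\mathrm{poly}(n,1/\tau,1/\epsilon)\,2^{O(\sqrt{n\log(1/\tau)})}$.*

*(b) Under the planted XOR assumption, for each constant $a$, against all defenses of size $(nQ)^a$, in time $\mathrm{poly}(n,1/\tau,1/\epsilon)$.*

The proof is in Appendix A.2. For constant $\tau$, part (a) takes time $2^{O(\sqrt n)}$, compared with the bound $2^{O(n/\log n)}$ for random examples (Blum et al., 2003; Feldman et al., 2009). Part (b) hides the tuples of Holmgren and Jawale in a pool, so a single server may see all of them. It does not need the logarithmic degree bound of Canetti and Karchmer.

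## 5 Conclusion

Covert learning in full view of an efficient defense does not require a hardness assumption. When the noise in the probes matches the noise in the labels, any detector for the probes is also a learner for the model. As a result, no efficient defense that only inspects queries can impose a cost of $n^{\Omega(k)}$ on extracting a $k$-junta.

Two limits remain. The unconditional attack is polynomial only when $k\log(1/\tau)=O(\log n)$, so polynomial-time extraction of polynomial-size trees still rests on an assumption. Also, its running time grows with that of the defense. One polynomial-size attack with negligible gap against all efficient defenses is obtained only for infinitely many $n$.

## A Supplementary Proofs

### A.1 Proof of Corollary 4.2

Let $\Phi$ be an efficient randomized map that sends uniform streams to natural streams, possibly of greater length. Apply Theorem 3.2 to $D\circ\Phi$ with error $\epsilon/2$, and send the image of the resulting stream under $\Phi$. Then (3) holds for $D$. In particular, we may append natural queries and use them to estimate coefficients.

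**(a)** Flipping coordinates if needed, assume that bit $i$ equals 1 with probability $p_i\in[\gamma,1/2]$. Map each query $z$ to $x$ with $x_i=z_i\beta_i$, where the $\beta_i$ are fresh Bernoulli variables with means $2p_i$. A uniform $z$ gives a natural $x$.

Write $f(x)=\sum_Sc_S\prod_{i\in S}x_i$ over the reals. By Möbius inversion, the $c_S$ are integers. The model seen by the attack is

$$F(z)=\mathbb E[f(x)\mid z]=\sum_Sc_S\prod_{i\in S}p_i\big(1-(-1)^{z_i}\big).$$

Every relevant variable belongs to some inclusion-maximal $S$ with $c_S\ne0$. For such a set, $|S|\le k$ and

$$|\hat F(S)|=|c_S|\prod_{i\in S}p_i\ge\gamma^k.$$

On the other hand, $\hat F$ vanishes on every set containing an irrelevant variable.

Run the attack with $\tau=\gamma^k$. Estimate each listed coefficient to accuracy $\tau/3$, and keep those whose estimate has magnitude at least $\tau/2$. The union of the kept sets is exactly the set of relevant variables. Each assignment to them has probability at least $\gamma^k$, so $O(\gamma^{-k}(k+\log(1/\epsilon)))$ further natural queries reveal the truth table. We allow failure probability $\epsilon/4$ for each of these last two steps.

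**(b)** Take $k=\min\{n,\lceil\log_2(4s/\epsilon)\rceil\}$ and $\tau=\epsilon/(4s)$. We may assume that no path tests a variable twice. Setting all leaves deeper than $k$ to zero gives a function of degree at most $k$ within squared $L_2$ distance $\epsilon/4$ of $f$. Thus $\sum_{|S|>k}\hat f(S)^2\le\epsilon/4$.

The indicator of each leaf has Fourier $L_1$ norm 1, so $\sum_S|\hat f(S)|\le s$. Coefficients smaller than $\tau$ therefore have total squared weight at most $\tau s=\epsilon/4$.

Let $\ell$ bound the length of the list. Estimate each listed coefficient to accuracy $\sqrt{\epsilon/(2\ell)}$, with total failure probability $\epsilon/2$. The resulting polynomial $h$ satisfies $\|f-h\|_2^2\le\epsilon$, so its sign has error at most $\epsilon$.

**(c)** We use the change of basis of Applebaum et al. (2009). Begin with $n+3$ natural queries. They span $\mathbb F_2^n$ except with probability at most $1/8$. By Markov's inequality, at most $8\nu(n+3)$ of their labels disagree with $\chi_S$, again except with probability at most $1/8$.

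Choose a basis $v_1,\dots,v_n$ among these queries by a fixed rule that ignores the labels. If they do not span, use the standard basis. Map each later query $u$ to $\sum_iu_iv_i$, which sends uniform streams to natural ones.

Assume that both good events hold. Write $f(v_i)=(-1)^{w_i}$, and let $E=\{i:f(v_i)\ne\chi_S(v_i)\}$. By rescaling labels afterwards, the attack has access to

$$F(u)=f\Big(\sum_iu_iv_i\Big)(-1)^{w\cdot u},\qquad\text{with}\quad\hat F(E)=\hat f(S)\ge1-2\nu.$$

Take $\tau=1-2\nu$ and $k=\min\{n,1+\lfloor8\nu(n+3)\rfloor\}$. Then $|E|\le k$ and $\tau^{-k}\le e^{4\nu k}=e^{O(1+\nu^2n)}$. The list contains $E$ except with probability $\epsilon/2$. Solving $S\cdot v_i=w_i+E_i$ for each listed candidate gives a list containing $S$. ∎

### A.2 Proof of Theorem 4.3

In both parts we send the unpadded planted stream with $\rho=1$ and $k=n$. Theorem 3.1 gives success with $\theta=\tau^{t+1}$. The number $L$ does not depend on $N$, so it remains to choose $t$ and then $N$.

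**(a)** We use the leftover hash lemma (Impagliazzo et al., 1989). Suppose that a seeded function into $\mathbb F_2^n$ collides on any two distinct inputs with probability at most $2^{-n}$. Then its seed, together with its value at a uniform element of a $K$-element set, is within total variation distance $\frac12\sqrt{2^n/K}$ of the seed together with an independent uniform vector.

The map $I\mapsto\sum_{h\in I}x_h$, with seed $(x_1,\dots,x_N)$, has this property with $K=\binom Nt\ge(N/t)^t$. Let $t$ be the least odd integer that is at least $\sqrt{n/\log_2(1/\tau)}$, and put

$$N=\left\lceil t\,(2^nL^2/\epsilon^2)^{1/t}\right\rceil.$$

Each episode is then within distance $\epsilon/L$ of $\mathcal U$, and raising its level cannot increase this distance. The whole stream is within $\epsilon$ of a natural one, which gives (3) for every defense. The running time follows from

$$\theta^{-1}\le\tau^{-3}\,2^{\sqrt{n\log_2(1/\tau)}},\qquad2^{n/t}\le2^{\sqrt{n\log_2(1/\tau)}}.$$

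**(b)** Apply the assumption with $c=3a+4$ to obtain $t$. Take $N=\max\{N_0,n^2,L,\lceil1/\epsilon\rceil\}$, where $N_0$ is a sufficiently large constant. Then $Q=L(N+1)$ satisfies $nQ\le N^3$.

Suppose that a defense of size $(nQ)^a$ has gap $\Delta$. Fix the coins of the test in Lemma 3.3 so that its absolute gap is at least $|\Delta|/L$. The resulting circuit has size at most $N^{3a}+O(N^3)\le N^c$. The assumption gives

$$|\Delta|\le LN^{-c}\le1/N\le\epsilon.$$

Since $t$ depends only on $a$, the running time is $\mathrm{poly}(n,1/\tau,1/\epsilon)$. ∎
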